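# SEQUENTIAL DENSITY ESTIMATION VIA DELTA-SEQUENCES WHEN THE SAMPLE IS READ IN THE WORST ORDER

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Linear recursive density estimators with non-random coefficients are studied when an independent sample is fed to them in the least favourable order. Over a class of bounded densities that are Lipschitz of order $\lambda$, the smallest root mean square $L_2$ error that can be guaranteed for all large $n$ is of order $1/(\log n\cdot\log\log n\cdots)$, the product running over all iterated logarithms that exceed one. For the uniform error it is asymptotically $M/(2\lambda\log n)$, where $M$ is the largest value taken by a density in the class.

## 1. INTRODUCTION

Recursive density estimators go back to Wolverton and Wagner (1969), Yamato (1971) and Deheuvels (1974). Prakasa Rao (1979) replaced their kernels by the delta-families of Walter and Blum (1979). All these estimators have the form

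$$f_n(x)=\frac1{\gamma_n}\sum_{i=1}^n w_i\,\delta_i(x-X_i),\qquad \gamma_n=\sum_{i=1}^n w_i . \tag{1.1}$$

Later work, notably Wegman and Davies (1979), Hall and Patil (1994) and Mokkadem, Pelletier and Slaoui (2009), shows that they have the polynomial rates of non-recursive estimators and lose little in the constants.

Unlike an ordinary kernel estimator, (1.1) depends on the order of the observations, and the results just mentioned assume that the order is unrelated to the values. Stored data are often sorted or grouped. If the sample is sorted and $w_i=i^{-s}$, $0<s<1$, the observations near $x$ receive roughly $(1-s)F(x)^{-s}$ times their proper weight, where $F$ is the distribution function. How accurate can a recursive estimator be if it has to work for every order?

Dependence on the order is a familiar feature of recursive methods. Tokdar, Martin and Ghosh (2009) treat it for mixing distributions by averaging over permutations, and Guha and McGregor (2009) compare random and adversarial orders for computing quantiles in a stream. We know of no earlier bound on the risk of (1.1) under the worst order.

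We answer the question for bounded densities that are Lipschitz of order $\lambda$. The best orders of the $L_2$ error that can hold for all large $n$ are as follows. The weights are arbitrary, and in the first two rows the window widths decrease to zero.

| Probability densities $\delta_i$ | Best order |
|---|---|
| rescalings of one bounded kernel | $1/\log n$ |
| a delta-family of positive type $\alpha<1$ | $1/(\log n\,\log\log n)$ |
| unrestricted | $1/(\log n\,\log\log n\,\log\log\log n\cdots)$ |

In the last row we also bound the constant from both sides. For densities bounded by $M$, the two bounds tend to $\sqrt M\log2$ as the Lipschitz constant grows. For the pointwise and uniform errors we obtain the exact answer $M/(2\lambda\log n)$. The lower bounds in these last two results hold for every linear recursion (2.1) below, so they allow signed kernels, histograms and orthogonal series. They do not apply to procedures that store more than the current estimate.

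Section 2 gives the definitions, a rearrangement lemma and the lower bounds for the classical families. Section 3 deals with the integrated square error, and Section 4 with the pointwise and uniform errors.

## 2. SEQUENTIAL ESTIMATION FROM A REARRANGED SAMPLE

Let $0<\lambda\le1$, and let $\mathcal F$ be the class of densities on $R$ such that

$$f\le M,\qquad |f(x)-f(y)|\le C|x-y|^\lambda .$$

Lowering $M$ if necessary, we assume that some member of $\mathcal F$ attains the value $M$. Put $M_2=\sup_{f\in\mathcal F}\|f\|_2$. Then $M_2\le\sqrt M$, and trapezoidal densities show that $M_2\to\sqrt M$ as $C\to\infty$.

Let $X_1,X_2,\dots$ be independent with density $f$, and let $F_n$ be the empirical distribution function. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), $E\|F_n-F\|_\infty^2=O(1/n)$ uniformly in $f$.

A *sequential estimator* is a sequence

$$f_n(x)=\frac1{\gamma_n}\sum_{i=1}^nK_i(x,X_i), \tag{2.1}$$

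where the $\gamma_n$ are arbitrary positive constants and each $K_i$ is a bounded Borel function with $\sup_y\|K_i(\cdot,y)\|_2<\infty$. Thus $f_n$ is a positive constant times $f_{n-1}$, plus a function determined by $X_n$. We call the estimator *proper* if it has the form (1.1) with $w_i>0$ and bounded probability densities $\delta_i$.

For a permutation $\pi$ of $\{1,\dots,n\}$, let $f_n^\pi$ be the estimate computed from $X_{\pi(1)},\dots,X_{\pi(n)}$. Define

$$R_n=\sup_{f\in\mathcal F}\Big(E_f\max_\pi\|f_n^\pi-f\|^2\Big)^{1/2}. \tag{2.2}$$

We write $R_n^{(2)}$, $R_n^{(\infty)}$ or $R_n^{(x)}$ according as $\|g\|$ is the $L_2$ norm, the supremum norm, or $|g(x)|$ at a fixed point $x$. Lemmas 2.1 and 2.2 concern the first and third cases.

For the lower bounds we fix an *interior* density $f$, that is, one satisfying the two defining inequalities of $\mathcal F$ with strictly smaller constants. In the pointwise case we also require $f(x)>0$. By dilation and translation, $\|f\|_2$ can be taken arbitrarily near $M_2$, or $f(x)$ arbitrarily near $M$. A bounded function $\phi$ is *centred* if $\int\phi f=0$. Let

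$$T_ig=\int K_i(\cdot,y)g(y)\,dy,\qquad B_n=\frac1n\sum_{i=1}^nT_i,\qquad \bar w_n=\frac{\gamma_n}n,\qquad A_n=\frac{B_n}{\bar w_n}.$$

Since $A_nf=Ef_n$, the function $\beta_n=B_nf-\bar w_nf$ satisfies

$$\|\beta_n\|\le\bar w_nR_n. \tag{2.3}$$

**Lemma 2.1:** *There is a numerical sequence $\varepsilon_n\to0$ with the following property. Let $n\ge2$, let $m_1,\dots,m_J\le n$ be positive integers, and let $\phi_1,\dots,\phi_J$ be centred. Suppose that the functions*

$$\Phi_i=\sum_{j=1}^J\phi_j\Big(\frac n{m_j}1\{i\le m_j\}-1\Big),\qquad i\le n,$$

*satisfy $-1\le\Phi_i\le n^{2/5}$. Then*

$$\Big\|\beta_n-\sum_{j=1}^J(B_n-B_{m_j})(f\phi_j)\Big\|\le(1+\varepsilon_n)\,\bar w_nR_n. \tag{2.4}$$

*Proof:* Put $\bar\Phi_i=n^{-1}\sum_k\Phi_i(X_k)$ and $\zeta=\max_i\bar\Phi_i$. Since $\sum_i\Phi_i\equiv0$, we have $\zeta\ge0$, and all row and column sums of the matrix

$$P_{ik}(\theta)=n^{-1}\big[1+\theta\{\Phi_i(X_k)-\bar\Phi_i\}\big]$$

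equal one. Let

$$Y(\theta)=\gamma_n^{-1}\sum_{i,k}P_{ik}(\theta)K_i(\cdot,X_k)-f,\qquad V=\max_\pi\|f_n^\pi-f\|.$$

For $\theta=0$ and $\theta=1/(1+\zeta)$ the matrix is non-negative. By the theorem of Birkhoff (1946) it is then a convex combination of permutation matrices, so $\|Y(\theta)\|\le V$. Since $Y$ is affine in $\theta$,

$$\|Y(\theta)\|\le\{2\theta(1+\zeta)-1\}V\qquad(\theta\ge1).$$

Take $\theta=n/(n-1)$. Then

$$EY(\theta)=A_nf-f+\gamma_n^{-1}\sum_iT_i(f\Phi_i),$$

so the left side of (2.4) equals $\bar w_n\|EY(\theta)\|$. Hoeffding's inequality gives $P(\zeta>u)\le n\exp(-n^{1/5}u^2/2)$, whence $E\zeta^2=O(n^{-1/5}\log n)$. The Cauchy–Schwarz inequality now gives (2.4). ∎

**Lemma 2.2:** (i) *If $\phi$ is centred, $|\phi|\le H$ and $|\phi(y)-\phi(z)|\le H|y-z|^\lambda$, then $\|A_n(f\phi)-f\phi\|=O(HR_n)$, uniformly in $\phi$ and $H$.*

(ii) *If the real or complex functions $e_\nu$ are centred and orthonormal in $L_2(f\,dy)$, then $\sum_\nu\|A_n(fe_\nu)\|^2\le nR_n^2$.*

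(iii) *Suppose that $R_n\to0$. For large $m$ and $m\le n\le3m$,*

$$\bar w_m/\bar w_n=1+O(R_m+R_n), \tag{2.5}$$

*and every centred $\phi$ with $|\phi|\le\frac12$ satisfies*

$$\|A_n(f\phi)-(\bar w_m/\bar w_n)A_m(f\phi)\|\le3R_n. \tag{2.6}$$

*Proof:* (i) Since $f$ is interior, $f(1+\epsilon\phi/H)\in\mathcal F$ for some $\epsilon>0$ not depending on $\phi$ or $H$. The biases at this density and at $f$ both have norm at most $R_n$. Subtract one from the other.

(ii) The variance of $f_n$ is $\gamma_n^{-2}\sum_iE\|K_i(\cdot,X_1)-T_if\|^2$, which is at most $R_n^2$. Hence $U=\gamma_n^{-1}\sum_i\{K_i(\cdot,X_1)-T_if\}$ satisfies $E\|U\|^2\le nR_n^2$. Now $A_n(fe_\nu)=E[Ue_\nu(X_1)]$, and Bessel's inequality applies.

(iii) Lemma 2.1 with $J=1$, together with (2.3), gives (2.6). Apply (2.6) to one fixed Lipschitz $\phi$ with $\|f\phi\|>0$. By (i), the ratio $\rho=\bar w_m/\bar w_n$ satisfies $|1-\rho|=O(R_n+\rho R_m)$. This implies (2.5). ∎

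Consider now a family $\{\delta_h\}$ of bounded probability densities such that, for some $0<\alpha\le1$,

$$\|\delta_h\|_\infty=O(1/h)\quad(h\to0),\qquad \lim_{D\to\infty}\limsup_{h\to0}\int_{|u|>Dh^\alpha}\delta_h(u)\,du=0. \tag{2.7}$$

This holds for any family of densities of positive type $\alpha$ in the sense of Prakasa Rao (1979). It holds with $\alpha=1$ if $\delta_h=h^{-1}K(\cdot/h)$ for a bounded density $K$.

**Theorem 2.3:** *Suppose that (2.7) holds and $h_n\downarrow0$. Consider the proper estimator with densities $\delta_{h_i}$ and arbitrary positive weights. Then*

$$\limsup_{n\to\infty}R_n^{(2)}\log n\,\log\log n>0 .$$

*If $\alpha=1$, then $\limsup R_n^{(2)}\log n>0$, and $R_n^{(2)}\to0$ is possible only if $\log(1/h_n)=o(\log n)$.*

*Proof:* We may assume that $R_n^{(2)}\to0$. For positive integers $k$ and $\omega$ put

$$r_k=R^{(2)}_{2^k},\quad H_k=1/h_{2^k},\quad g_\omega=\tfrac12f\cos(2\pi\omega F),\quad a_k(\omega)=\|A_{2^k}g_\omega\|_2/\|g_\omega\|_2 .$$

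The norms $\|g_\omega\|_2$ are bounded away from zero by the Riemann–Lebesgue lemma. The operator $A_{2^k}$ is convolution with a probability density bounded by $O(H_k)$. Hence $a_k\le1$, and (2.5) and (2.6) give

$$|a_{k+1}(\omega)-a_k(\omega)|=O(r_k+r_{k+1}) \tag{2.8}$$

uniformly in $\omega$.

By Bessel's inequality, $\sum_\omega a_k(\omega)^2=O(H_k)$. So there is an $\omega_k\le c_1H_k$ with $a_k(\omega_k)\le\frac14$. Lemma 2.2(i), applied at this frequency, yields

$$H_k\ge c_2/r_k. \tag{2.9}$$

Next, $\|g_\omega(\cdot-u)-g_\omega\|_2=O(\min\{1,|u|^{\lambda/2}+\omega|u|\})$. By (2.7) there is therefore a $c_3>0$ such that

$$\|\delta_h*g_\omega-g_\omega\|_2\le\|g_\omega\|_2/8\qquad\text{whenever }\omega h^\alpha\le c_3.$$

Also $\gamma_{2^k}/\gamma_{2^{k+3}}\to\frac18$ by (2.5). Hence $a_{k+3}(\omega)\ge\frac12$ if $k$ is large and $\omega\le c_3H_k^\alpha$.

Together with (2.8) at $\omega=\omega_k$, this gives a $c_4>0$ such that, for large $k<k'$,

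$$\sum_{k<j\le k'}r_j\le c_4\quad\text{implies}\quad c_3H_{k'}^\alpha\le c_1H_k .$$

Let $\Sigma_k=\sum_{j\le k}r_j$. Apart from an initial segment, $\{1,\dots,k\}$ can be cut into $O(1+\Sigma_k)$ such stretches. Therefore $\log\log H_k=O(1+\Sigma_k)$, and $\log H_k=O(1+\Sigma_k)=o(k)$ if $\alpha=1$.

If $r_k=o(1/(k\log k))$, the first bound contradicts (2.9). If $\alpha=1$ and $r_k=o(1/k)$, the second does. ∎

In particular, no choice of weights makes $R_n^{(2)}$ tend to zero for a bounded non-negative kernel with $h_n=n^{-s}$, $s>0$.

## 3. INTEGRATED SQUARE ERROR OF THE ESTIMATOR $f_n^\pi$

Define $\Lambda(t)=1$ on $[0,1]$ and $\Lambda(t)=t\Lambda(\log t)$ for $t>1$. Let

$$L(n)=\Lambda(\log n)=\log n\cdot\log\log n\cdots,\qquad S(t)=\int_0^t\frac{du}{\Lambda(u)} .$$

The function $S$ is the generalized logarithm of Clenshaw and Olver (1984). It satisfies

$$S(e^t)=S(t)+1, \tag{3.1}$$

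so it tends to infinity more slowly than every iterated logarithm. By induction, $0\le(\log\Lambda)'(t)\le\min(1,2/t)$. Hence $\Lambda(t)=t^{1+o(1)}$, and $\Lambda(t')\sim\Lambda(t)$ whenever $t'\sim t$.

The idea of the next proof is this. Because of variance, some frequency of order $n$ is not yet reproduced by the estimator at time $n$. Because of bias, it must be reproduced after exponentially many observations. While it is being switched on, the worst order produces an error proportional to the speed of switching.

**Theorem 3.1:** *Every sequential estimator satisfies*

$$\limsup_{n\to\infty}L(n)R_n^{(2)}\ge M_2\log2 .$$

*Proof:* Suppose that $R_n^{(2)}\le c/L(n)$ for all large $n$. It suffices to show that $c\ge\|f\|_2\log2$ for each interior $f$.

We first construct the test functions. Let $0<\tau\le1$ and $J\ge1$. Divide $(0,1]$ into the intervals $I_a=(e^{-(a+1)\tau},e^{-a\tau}]$, $0\le a<J$, and $I_J=(0,e^{-J\tau}]$, with lengths $p_a$. Let $\chi_a$ be the convolution, modulo one, of the indicator of $I_a$ with a fixed smooth strictly positive density. Define periodic functions of mean zero by

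$$\phi_j=e^{-j\tau}\Big(\frac{\chi_j}{p_j}-\frac{\chi_{j-1}}{p_{j-1}}\Big)\quad(1\le j\le J),\qquad \psi=\sum_{j=1}^Jj\tau\,\phi_j .$$

Summation by parts gives

$$1+\sum_{j\le a}e^{j\tau}\phi_j-\sum_{j\le J}\phi_j=\frac{\chi_a}{p_a}>0,\qquad \psi=\sum_{a=0}^J\frac{\chi_a}{p_a}\int_{I_a}\Big(\log\frac1u-1\Big)du . \tag{3.2}$$

Since $\int_0^1(\log(1/u)-1)^2du=1$, we can make $\int_0^1\psi^2$ as near to one as we please. Put $\sigma^2=\|f\|_2^2\int_0^1\psi^2$ and $\kappa=c/\sigma$. It is enough to prove that $\kappa\ge\log2$.

Let $n_k=\lceil e^{k\tau}\rceil$, $v_k=\bar w_{n_k}$ and $S_k=S(k\tau)$. For an integer $\omega\ge1$ and $0\le\theta\le1$, put

$$g_j=f\,\phi_j(\omega F+\theta),\qquad \Psi=f\,\psi(\omega F+\theta),$$

$$G_k(\omega)=\frac\tau{\sigma^2}\sum_{j=1}^J\sum_{l=0}^{j-1}\int_0^1\langle B_{n_{k-l}}g_j,\Psi\rangle\,d\theta .$$

Note that $\sum_jj\tau g_j=\Psi$, that $\int_0^1\Psi\,d\theta=0$ and that $\int_0^1\|\Psi\|_2^2\,d\theta=\sigma^2$. We need three properties of $G_k$.

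First, the functions $\phi_j(\omega F+\theta)$ are centred. By (3.2), Lemma 2.1 applies to them with $n=n_k$ and $m_j=n_{k-j}$ for all large $k$, whatever $\omega$ and $\theta$ may be. Take the inner product of the function in (2.4) with $\Psi$ and integrate over $\theta$. The term $\beta_n$ drops out. Since $\tau/L(n_k)\le S_k-S_{k-1}$, we get, uniformly in $\omega$,

$$|G_k(\omega)-G_{k-1}(\omega)|\le(1+o(1))\,\kappa v_k(S_k-S_{k-1}). \tag{3.3}$$

Secondly, Lemma 2.2(i) and (2.5) give

$$G_k(\omega)=v_k\{1+o(1)+O(\omega/k)\}. \tag{3.4}$$

Thirdly, apply Lemma 2.2(ii) to $e_\nu=\exp(2\pi i\nu F)$, $\nu\ne0$. By Parseval's identity in $\theta$,

$$\sum_{\omega\ge1}\int_0^1\|A_ng_j\|_2^2\,d\theta=\sum_{l\ne0}|\hat\phi_j(l)|^2\sum_{\omega\ge1}\|A_n(fe_{l\omega})\|_2^2=o(n).$$

Hence $\sum_\omega G_k(\omega)^2=o(n_kv_k^2)$, and so

$$\min_{\omega\le n_k}|G_k(\omega)|=o(v_k). \tag{3.5}$$

Now let $k_0\to\infty$ and put $k_1=n_{k_0}^2$. By (3.1), $S_{k_1}=1+S(2k_0\tau+O(1))$. Since $S(3y)-S(y)\le2/\Lambda(\log y)\to0$, it follows that $S_{k_1}-S_{k_0}\to1$.

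For $\omega=1$, relations (3.3) and (3.4) give $G_k(1)\sim v_k$ and

$$G_{k-1}(1)\le G_k(1)\exp\{(1+o(1))\kappa(S_k-S_{k-1})\}.$$

Therefore

$$v_k\le(1+o(1))\,v_{k_1}e^{\kappa(S_{k_1}-S_k)},\qquad k_0\le k\le k_1. \tag{3.6}$$

Finally choose $\omega\le n_{k_0}$ attaining the minimum in (3.5) at $k_0$. Then $G_{k_0}(\omega)=o(v_{k_1})$ by (3.6), while $G_{k_1}(\omega)\sim v_{k_1}$ by (3.4). Summing (3.3) and using (3.6), we obtain

$$1-o(1)\le\sum_{k_0<k\le k_1}\kappa(S_k-S_{k-1})\,e^{\kappa(S_{k_1}-S_k)}\le e^{\kappa(S_{k_1}-S_{k_0})}-1 .$$

Thus $e^\kappa\ge2$. ∎

*Remark:* If $\gamma_n=n$, then $v_k=1$ and the last step gives $\kappa\ge1$. For equal weights the lower bound is therefore $M_2$. Further smoothness does not help. If the Lipschitz condition is replaced by a bound on the $r$-th derivative, then $\omega/k$ becomes $\omega^r/k$ in (3.4), and the proof works with $k_1=n_{k_0}^{r+1}$.

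We now construct an estimator with this rate. Let $N_h$ be the normal density with mean zero and standard deviation $h$. For $h\ge h_*$, integration by parts shows that $n^{-1}\sum_jN_h(\cdot-X_j)$ is bounded by

$$Z=M+\|F_n-F\|_\infty/h_*.$$

Hence, by the Cauchy–Schwarz inequality, for all $\pi$ and all real $a_i$,

$$\Big\|\sum_{i=1}^na_iN_h(\cdot-X_{\pi(i)})\Big\|_2^2\le nZ\sum_{i=1}^na_i^2\qquad(h\ge h_*). \tag{3.7}$$

Let $\ell(v)=\{S^{-1}(v)\}^{1/2}$ and $h(v)=e^{-\ell(v)}$. For $s\ge2$, put $\underline s=s-1+1/s$ and

$$K_{[s]}=\int_{\underline s}^s2^{-v}N_{h(v)}\,dv .$$

Define a proper estimator by

$$w_i\delta_i=K_{[s_i]},\qquad s_i=\max\{2,S(\log i)\}. \tag{3.8}$$

**Theorem 3.2:** *The estimator (3.8), which does not depend on $\lambda$, $C$ or $M$, satisfies*

$$\limsup_{n\to\infty}L(n)R_n^{(2)}\le\sqrt M\log2 .$$

*Proof:* Write

$$t=\log n,\quad L=L(n),\quad \xi_i=\log(n/i),\quad m=\lceil n/t^4\rceil,\quad \eta=2^{-s_n}/L=t^{-1+o(1)}.$$

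We use (3.7) with $h_*=h(s_n)=e^{-\sqrt t}$, so that $EZ\to M$. All estimates below are uniform in $\pi$ and in $f\in\mathcal F$.

The derivative of $K_{[s]}$ in $s$ is

$$D_s=2^{-s}\{N_{h(s)}-c_sN_{h(\underline s)}\},\qquad c_s=(1-s^{-2})2^{1-1/s}\in[0,2].$$

Since $0\le\hat N_{h(\underline s)}\le\hat N_{h(s)}$, its Fourier transform satisfies

$$|\hat D_s|\le2^{-s}\hat N_{h(s)}. \tag{3.9}$$

Put $D=D_{s_n}$ and $K^*=K_{[s_n]}-D/L$, and define $\Delta_i$ by

$$K_{[s_i]}=K^*-(\xi_i-1)D/L+\Delta_i. \tag{3.10}$$

We first show that the $\Delta_i$ are negligible. For $m\le i\le n$ we have $s_n-s_i=(1+o(1))\xi_i/L=o(1)$. Also $\ell(s_n)-\ell(s_m)=\sqrt t-\sqrt{\log m}\to0$. The function $\ell$ is convex on $[1,\infty)$, because $\ell'(v)=\Lambda(y)/(2\sqrt y)$ with $y=S^{-1}(v)$. So $\ell(\underline s_n)-\ell(\underline s_m)\to0$ as well. Since $|N_{h'}-N_h|\le o(1)N_{2h}$ as $h'/h\to1$, integration of $D_s$ over $[s_i,s_n]$ gives

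$$|\Delta_i|\le o(1)\,\eta\,\xi_i\{N_{2h(s_n)}+N_{2h(\underline s_n)}\},\qquad m\le i\le n.$$

We bound the sum of these terms by (3.7), noting that $\sum\xi_i^2\le2n$. By (3.7) and Minkowski's inequality, the terms with $i<m$ contribute at most

$$O\big(\sqrt{nZm}\big)+O\Big(\eta\Big\{nZ\sum_{i<m}\xi_i^2\Big\}^{1/2}\Big)$$

to the $L_2$ norm. Altogether,

$$\Big\|\sum_i\Delta_i(\cdot-X_{\pi(i)})\Big\|_2=o(n\eta)\sqrt Z,\qquad \sum_i\|\Delta_i\|_1=o(n\eta). \tag{3.11}$$

Integrating (3.10), and using $\sum(\xi_i-1)=o(n)$, we get

$$\gamma_n=n\int K^*+o(n\eta)\sim\frac{n2^{-s_n}}{\log2}. \tag{3.12}$$

The contribution of $K^*$ does not depend on $\pi$. The function $K^*$ is a signed mixture, of total mass $O(2^{-s_n})$ in absolute value, of densities $N_h$ with $e^{-\sqrt t}\le h\le h(\underline s_n)$. By (3.1), for large $n$,

$$S((\log t)^4)\le S(\log t)+\frac{\log4}{\log\log\log t}\le s_n-1+\frac1{s_n},$$

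so $h(\underline s_n)\le\exp\{-(\log t)^2\}$. For $h$ in this range, the ordinary kernel estimator has root mean square $L_2$ error $O(h^{\lambda/2}+(nh)^{-1/2})=o(1/L)$. By (3.12), the error of $\gamma_n^{-1}\sum_jK^*(\cdot-X_j)$ is also $o(1/L)$.

For the middle term of (3.10), use (3.9), (3.7), (3.12) and $\sum(\xi_i-1)^2\sim n$:

$$\frac1{\gamma_nL}\Big\|\sum_i(\xi_i-1)D(\cdot-X_{\pi(i)})\Big\|_2\le(1+o(1))\frac{\sqrt Z\log2}{L}.$$

Together with (3.11) this proves the theorem. ∎

Thus $\sqrt M\log2$ is the least constant that can be guaranteed for all Lipschitz constants. For a fixed $C$ we have located the best constant only between $M_2\log2$ and $\sqrt M\log2$.

*Example:* Both rates in Theorem 2.3 are attained. Take equal weights and $\delta_i=\int_{s_i-1}^{s_i}N_{b(v)}\,dv$, with $b$ decreasing and $s_i$ increasing. Summation by parts and (3.7), with $h_*=b(s_n)$, give

$$\Big\|f_n^\pi-\frac1n\sum_j\delta_n(\cdot-X_j)\Big\|_2\le2\sqrt{Z/n}\,\sum_{i<n}\sqrt i\,(s_{i+1}-s_i).$$

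Let $A$ be large enough, depending on $\lambda$ and on $r$ below, to make the bias negligible.

If $b(v)=e^{-v}$ and $s_i=A\log\log(i+2)$, the $\delta_i$ are rescalings of one kernel and $R_n^{(2)}=O(1/\log n)$.

If $b(v)=\exp(-r^v)$ with $1<r<1/\alpha$, and $r^{s_i}=A\log\log(i+2)$, then $R_n^{(2)}=O(1/(\log n\log\log n))$. Index this second family by $h=1/\|\delta\|_\infty$. Its widest normal component has standard deviation $h^{1/r+o(1)}$, so the family is of positive type $\alpha$.

## 4. POINTWISE AND UNIFORM ERROR OF THE ESTIMATOR $f_n^\pi$

At a single point the order matters more, because the few observations near that point can all be placed very early.

**Theorem 4.1:** *For every sequential estimator and every $x$,*

$$\limsup_{n\to\infty}R_n^{(x)}\log n\ge\frac M{2\lambda}.$$

*Proof:* Otherwise there are an interior $f$, a constant $c$ and a number $\lambda'>\lambda$ such that $2c\lambda'<1$ and $R_n^{(x)}\le cf(x)/\log n$ for large $n$. Let $n_k=\lceil e^k\rceil$ and $v_k=\bar w_{n_k}$. By (2.5),

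$$v_{k-1}/v_k=1+O(1/k). \tag{4.1}$$

Put

$$\chi_j(y)=(1-2Me^j|y-x|)_+,\qquad p_j=\int\chi_jf\le\tfrac12e^{-j},\qquad \phi_j=\chi_j-p_j,$$

$$Q_k(j)=\frac{B_{n_k}(f\phi_j)(x)}{f(x)},\qquad G_k(j,d)=\sum_{l=0}^{d-1}Q_{k-l}(j).$$

Let $d\le j$, and let $k\ge3d$ be large. Then $n_k/n_{k-d}\le2e^d\le\min(1/p_j,\,n_k^{2/5})$. Hence Lemma 2.1 applies to the single function $\phi_j$, with $n=n_k$ and $m_1=n_{k-d}$. It gives

$$\Big|G_k(j,d)-G_{k-1}(j,d)-\frac{\beta_{n_k}(x)}{f(x)}\Big|\le(1+o(1))\frac{cv_k}k \tag{4.2}$$

uniformly in $j$ and $d$. By (2.3), it follows that

$$G_k(j,d)-G_{k-1}(j,d)=O(v_k/k). \tag{4.3}$$

By Lemma 2.2(i), $Q_k(j)=v_k\{1-p_j+O(e^{\lambda j}/k)\}$. Let $k_j=\lceil e^{\lambda'j}\rceil$. Using (4.1), we find that, as $j\to\infty$,

$$G_k(j,j)=v_k\{j+o(1)\}\qquad\text{uniformly in }k\ge k_j. \tag{4.4}$$

For $k_j\le k\le k_{j+1}$, relations (4.1) and (4.3) show that $G_k(j,j)-G_{k_j}(j,j)=O(v_{k_j})$. Hence, by (4.4),

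$$v_k=v_{k_j}\{1+O(1/j)\},\qquad k_j\le k\le k_{j+1}. \tag{4.5}$$

Take $j_0$ large, and let $d=\lfloor k_{j_0}/18\rfloor$ and $q=6d$. Then $q>j_0$ and $k_{j_0}\ge3q$. Put

$$H_j=G_{k_j}(q,q)-G_{k_j}(j,j),\qquad j_0\le j\le q.$$

Clearly $H_q=0$. We shall show that $H_j$ decreases and that $H_{j_0}<0$, which is a contradiction.

Apply (4.2) to the pairs $(q,q)$ and $(j,j)$, and subtract. The terms in $\beta$ cancel. Summing over $k_j<k\le k_{j+1}$ and using (4.5), we get

$$G_{k_{j+1}}(q,q)-G_{k_{j+1}}(j,j)\le H_j+\{2c\lambda'+o(1)\}v_{k_j}.$$

By (4.4) and (4.5), $G_{k_{j+1}}(j+1,j+1)-G_{k_{j+1}}(j,j)=\{1+o(1)\}v_{k_j}$. Thus, for $j_0\le j<q$,

$$H_{j+1}\le H_j+\{2c\lambda'-1+o(1)\}v_{k_j}<H_j .$$

It remains to bound $H_{j_0}$. By (4.1), the $v_k$ with $2d\le k\le k_{j_0}$ are all comparable with $v_{k_{j_0}}$. For $2d\le k\le3d$, Lemma 2.2(ii) gives

$$Q_k(q)=O\big(v_k\sqrt{n_kp_q}\big)=O(v_ke^{-3d/2}).$$

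So $G_{3d}(q,d)=o(v_{k_{j_0}})$. By (4.3), $G_k(q,d)=O(v_{k_{j_0}})$ for $3d\le k\le k_{j_0}$. Since $G_{k_{j_0}}(q,q)$ is a sum of six such terms, (4.4) yields

$$H_{j_0}=v_{k_{j_0}}\{O(1)-j_0\},$$

which is negative for large $j_0$. ∎

The bound is attained by slowly trimming one fixed singular function. Let $\mu(\ell)=1/(\ell\log^2\ell)$ and

$$\kappa(u)=-\frac{\mu'(\log(1/|u|))}{2|u|}\qquad(0<|u|\le u_0),$$

with $\kappa=0$ elsewhere. Here $u_0$ is so small that $\kappa$ decreases in $|u|$ and $\kappa(u)\le1/|u|$. For $r\le u_0$, the mass of $\kappa$ on $[-r,r]$ is $\mu(\log(1/r))$. Put

$$\chi_t(u)=\min\{1,(2-t|u|^\lambda)_+\},\qquad W(t)=\int\kappa\chi_t,$$

$$K_i^0(u)=\kappa(u)\,\chi_{\log i}(u)\,1\{|u|>i^{-1/3}\},\qquad w_i=W(\log i)\Big(1+\frac1{2\lambda\log(i+1)}\Big). \tag{4.6}$$

Add to $K_i^0$ any non-negative function bounded by $2^{-i}$ that brings its integral up to $w_i$, and call the result $w_i\delta_i$. This defines a proper estimator that depends only on $\lambda$.

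**Theorem 4.2:** *The estimator defined by (4.6) satisfies*

$$\limsup_{n\to\infty}R_n^{(\infty)}\log n\le\frac M{2\lambda}.$$

*Proof:* Let $t=\log n$, $\sigma=\lambda^{-1}\log t$, $t'=t-\sigma$ and $W=W(t)$. For large $t$,

$$W(t)=\int_1^2\mu\{\lambda^{-1}\log(t/v)\}\,dv.$$

Since $-\mu'(\ell)\sim\mu(\ell)/\ell$, we have $W\sim\mu(\sigma)$ and $-W'(t)\sim W(t)/(t\log t)$. It follows that $n^{-1}\sum_iW(\log i)=W\{1+o(1/t)\}$, and that

$$W(t')=W\Big(1+\frac{1+o(1)}{\lambda t}\Big),\qquad \gamma_n=nW\Big(1+\frac{1+o(1)}{2\lambda t}\Big). \tag{4.7}$$

We compare the $K_i^0$ with

$$K^-=\kappa\chi_t\,1\{|u|>n^{-1/6}\},\qquad K^+=\kappa\chi_{t'}\,1\{|u|>n^{-1/3}\}.$$

For $\sqrt n\le i\le n$ we have $K_i^0\ge K^-$. The remaining indices lose at most $\sqrt n\,\|K^-\|_\infty\le n^{2/3}$ in all.

For $e^{t'}\le i\le n$ we have $K_i^0\le K^+$. For $i<e^{t'}$, the difference $\chi_{\log i}-\chi_{t'}$ vanishes on $|u|\le e^{-\sigma}$ and is at most $4(t'-\log i)/t'$ everywhere. Since $\sum_{i<e^{t'}}(t'-\log i)\le e^{t'}=ne^{-\sigma}$,

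$$\sum_{i<e^{t'}}\sup_u\,(K_i^0-K^+)\le\frac{4ne^{-\sigma}\kappa(e^{-\sigma})}{t'}=O\Big(\frac{nW}{\sigma t}\Big).$$

Therefore, for all $\pi$ and $x$,

$$\sum_jK^-(x-X_j)-o(nW/t)\le\gamma_nf_n^\pi(x)\le\sum_jK^+(x-X_j)+o(nW/t). \tag{4.8}$$

The two outer sums do not depend on $\pi$. The functions $K^\pm$ have total variation $O(n^{1/3})$, and

$$\int|u|^\lambda K^\pm(u)\,du\le\int_{\sigma-O(1)}^\infty e^{-\lambda\ell}|\mu'(\ell)|\,d\ell=O\Big(\frac W{\sigma t}\Big).$$

Hence, uniformly in $x$ and in $f\in\mathcal F$,

$$\frac1n\sum_jK^\pm(x-X_j)=f(x)\int K^\pm+o(W/t)+O\big(n^{1/3}\|F_n-F\|_\infty\big).$$

Finally, $\int K^-=W(t)-\mu(t/6)$ and $\int K^+=W(t')-\mu(t/3)$, and both subtracted terms are $o(W/t)$. Relations (4.7) and (4.8) now give

$$|f_n^\pi(x)-f(x)|\le\frac{f(x)}{2\lambda t}+o(1/t)+O\big(n^{1/3}\|F_n-F\|_\infty/W\big).$$

The last term has root mean square $O(n^{-1/6}/W)=o(1/t)$. ∎

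*Example:* Take the estimator of Prakasa Rao (1979) with $\delta_h=h^{-1}1_{[0,h]}$ and $w_i=h_i$. Let $h_n=\exp(-c\sqrt{\log n})$ with $c>0$, so that $\gamma_n\sim nh_n$. Let $\nu(h)$ be the number of observations in $[x-h,x]$. For every $m\le n$,

$$\min\{m,\nu(h_m)\}\le\gamma_n\max_\pi f_n^\pi(x)\le m+\nu(h_m).$$

For $m=\lceil anh_n\rceil$ we have $h_m/h_n\to e^{c^2/2}$, whatever the constant $a>0$. Taking $a$ large on the left and small on the right, we obtain, for $f\in\mathcal F$,

$$\max_\pi f_n^\pi(x)\to e^{c^2/2}f(x)\quad\text{in probability.}$$

So even these window widths, which decrease more slowly than any power of $n$, decrease too fast for pointwise consistency under every order.
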